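\documentclass[aps,prl,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Prob}{Prob}

\begin{document}

\title{Level statistics of a metal grain coupled to a superconductor\\
in a magnetic field: A proof without supersymmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of the formula of Frahm, Brouwer, Melsen, and
Beenakker for the density of states in the random-matrix model of a metal
grain with broken time-reversal symmetry and an $N$-mode contact to a
superconductor. For large matrices, and on the scale of the level spacing,
the Hamiltonian may be replaced by a unitary symplectic matrix, for which
the average trace of any power has at most two terms. A Gaussian integral
then yields the density of states for every $N$ and all tunnel
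probabilities. It reduces to the known formula for many comparable modes
or, at fixed nonzero energy, for small tunnel probabilities. The same method
shows that all correlation functions approach those of the Altland-Zirnbauer
ensemble as the Andreev conductance tends to infinity.
\end{abstract}

\maketitle

A magnetic field destroys the gap that a superconductor creates in an
adjacent metal grain, except on the scale of the mean spacing $\delta$ of
the excitation energies. On that scale each level $E_n$ is still repelled by
its mirror image $-E_n$. Altland and Zirnbauer \cite{AZ} described this
repulsion by the distribution
\begin{equation}
\label{eq:AZ}
P(\{E_n\})\propto\prod_{i<j}(E_i^2-E_j^2)^2\prod_k E_k^2\,e^{-2cE_k^2},
\end{equation}
in which the constant $c$ sets $\delta$. In the limit of many levels, its
$m$-point correlation function in the variable $\epsilon=\pi E/\delta$ is
the $m\times m$ determinant $\Det K(\epsilon_i,\epsilon_j)$, with \cite{AZ}
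\begin{equation}
\label{eq:K}
K(\epsilon,\epsilon')=\frac{2}{\pi}\int_0^1 dt\,
\sin t\epsilon\,\sin t\epsilon'.
\end{equation}

Frahm, Brouwer, Melsen, and Beenakker \cite{FBMB} determined how this
ensemble emerges from the Gaussian unitary ensemble (GUE) of the isolated
grain. Their main result, for a contact with many modes or small tunnel
probabilities, is the density of states
\begin{equation}
\label{eq:rhog}
\rho_g(E)=\frac{1}{\delta}\left[1-\frac{\sin\epsilon}{\epsilon}
\int_0^\infty\! ds\,e^{-s}\cos\left(\epsilon\sqrt{1+4s/g}\right)\right],
\end{equation}
with $g$ equal to the Andreev conductance $g_{\rm A}$ of the contact. They
also outlined why the correlations become those of Eq.~(\ref{eq:AZ}) for
$g_{\rm A}\to\infty$. Their derivation passes through an integral over
supervectors, a Hubbard-Stratonovich transformation, a manifold of saddle
points, and a parametrization of that manifold. Koziy and Skvortsov
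\cite{KS} later obtained Eq.~(\ref{eq:rhog}) in the tunneling limit from
Efetov's $\sigma$-model. We know of no derivation that avoids supersymmetry.
Gnutzmann {\em et al.} \cite{GSOZ} used periodic orbits to study the Fourier
transform of the density of states, and recovered its short-time behavior in
the ensemble (\ref{eq:AZ}).

Here we compute that Fourier transform at all times, using a discrete-time
model that we prove to be equivalent. In an expansion in characters of the
symplectic group, a parity rule removes all but two terms, and one is left
with a Gaussian integral. This gives the density of states for an arbitrary
contact [Eq.~(\ref{eq:exact})], and from it Eq.~(\ref{eq:rhog}) with an error
bound that covers both regimes [Eq.~(\ref{eq:error})]. The same expansion
proves the statement about correlations [Eq.~(\ref{eq:corr})]. Our inputs
are the highest-weight description of representations, Weyl's character
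formula, and textbook properties of the uncoupled ensembles. Each is stated
where it is used.

The model is the effective Hamiltonian of Ref.~\cite{FBMB} (see also
note~\cite{scope}),
\begin{equation}
\label{eq:H}
{\cal H}=\hat H+V,\quad
\hat H=\begin{pmatrix}H&0\\0&-H^*\end{pmatrix},\quad
V=-\begin{pmatrix}0&X\\X&0\end{pmatrix}.
\end{equation}
We take $2M\delta/\pi$ as the unit of energy, so that $\epsilon=2ME$ and the
$M\times M$ Hermitian matrix $H$ has distribution
$\propto\exp(-\frac12M\Tr H^2)$. The diagonal matrix $X$ has elements
$x_1,\ldots,x_N>0$, followed by zeros. Mode $j$ has tunnel probability
$\Gamma_j=4x_j(1+x_j)^{-2}$. We define $\theta=2\arctan X$ and
\begin{equation}
\label{eq:R}
R_j=\sin^2\theta_j=\frac{\Gamma_j^2}{(2-\Gamma_j)^2},\qquad
g_{\rm A}=2\sum_{j=1}^N R_j .
\end{equation}
The eigenvalues of ${\cal H}$ are $\pm E_n$, with $E_n\geq0$. As in
Ref.~\cite{FBMB}, the limit $M\to\infty$ is taken first, at fixed $N$, $x_j$,
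and $\epsilon$. Convergence of a density in this limit, and of a correlation
function for $g_{\rm A}\to\infty$, means convergence of its integrals against
continuous functions of compact support.

We begin by exchanging ${\cal H}$ for the unitary matrix
\begin{equation}
\label{eq:F}
{\cal F}={\cal P}\begin{pmatrix}U&0\\0&U^*\end{pmatrix},\qquad
{\cal P}=\frac{1+iV}{1-iV},
\end{equation}
with $U$ uniformly distributed in ${\rm U}(M)$. This is the Andreev map of
Jacquod, Schomerus, and Beenakker \cite{JSB}, supplied with a tunnel barrier.
Its eigenvalues are $e^{\pm i\omega_n}$, $0\leq\omega_n\leq\pi$. We claim
that the correlation functions of the $M\omega_n$ and of the $2ME_n$
converge for $M\to\infty$, and to the same limits. (For related equivalences,
see Refs.~\cite{Brouwer,AW}.)

Put $U=(1+iH)/(1-iH)$ and $E=\tan(\omega/2)$. Multiplying out, one finds
\begin{multline}
\label{eq:cayley}
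(1-iE)(1-iV)(e^{i\omega}-{\cal F})(1-i\hat H)\\
=2i(1+EV)(E-\hat H-V_E),
\end{multline}
with $V_E=(1+E^2)V(1+EV)^{-1}$. At fixed $\epsilon$ we have $V_E\to V$ and
$M\omega\to\epsilon$. What remains is to compare two ensembles for $H$, the
GUE and the one inherited from $U$.

The two have the following properties in common \cite{RMT}. The eigenvectors
form a uniformly distributed unitary matrix, independent of the eigenvalues
$y_n/2M$. The $y_n$ form a determinantal process with a projection kernel,
symmetric in distribution under $y\to-y$, which converges to the sine process
of density $1/2\pi$. Their density is bounded uniformly in $y$ and $M$
\cite{mehler}. For such a process
${\rm Var}\sum_n\varphi(y_n)\leq C\int\varphi^2dy$, and each moment of the
number of points in a unit interval is uniformly bounded.

By the first property, the leading $N\times N$ block of $(E-H)^{-1}$ may be
written as
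\begin{equation}
\label{eq:G}
G(\epsilon)=B\sum_{n=1}^M\frac{2z_nz_n^\dagger}{\epsilon-y_n}\,B,
\end{equation}
where the $z_n\in\mathbb{C}^N$ are independent standard Gaussian vectors and
$B=(M^{-1}\sum_nz_nz_n^\dagger)^{-1/2}\to1$. For bounded $\epsilon$ and
$|y_n|>y_0\gg1$ we have $(\epsilon-y_n)^{-1}=-y_n^{-1}+O(y_n^{-2})$. Summed
over these $n$, the first part gives a term of zero mean and variance
$O(1/y_0)$. The second part is bounded by a variable of mean $O(1/y_0)$. The
tail is therefore negligible, uniformly in $M$. Hence the $y_n$ and $G$
converge jointly in distribution, to the same limit in both ensembles. The
convergence of $G$ is locally uniform away from its poles.

The number of levels in an interval $I$ equals the number of points
$\pm y_n$ in $I$, plus the winding number of
\begin{equation}
\Det\left[1-\diag\bigl(G(\epsilon),-G(-\epsilon)^{\rm T}\bigr)V\right]
\end{equation}
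along the circle with diameter $I$. Here $V$ is restricted to the $2N$
coupled states, and is replaced by $V_E$ in the case of ${\cal F}$. The
limiting determinant has no zeros off the real axis, since the block-diagonal
matrix has a definite imaginary part there. Apart from countably many choices
of the end points of $I$, it thus has almost surely no zero or pole on the
circle. The winding number is then continuous, and the level counts converge
jointly in distribution. Finally, $V$ and ${\cal P}-1$ have rank $2N$, so by
the min-max principle they change the count in an interval by at most $2N$.
The moments of the counts in unit intervals therefore stay uniformly bounded.
This proves the claim, and it permits rapidly decaying test functions as
well.

The advantage of ${\cal F}$ is that it belongs to a compact group. In terms
of the electron and hole states ${\rm e}_j$, ${\rm h}_j$, we pass to the
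basis $w_j=({\rm e}_j+{\rm h}_j)/\sqrt2$,
$w'_j=i({\rm e}_j-{\rm h}_j)/\sqrt2$. Then ${\cal F}={\cal P}O$, with
\begin{equation}
\label{eq:PO}
{\cal P}=\begin{pmatrix}e^{-i\theta}&0\\0&e^{i\theta}\end{pmatrix},\qquad
O=\begin{pmatrix}{\rm Re}\,U&-{\rm Im}\,U\\
{\rm Im}\,U&{\rm Re}\,U\end{pmatrix}.
\end{equation}
Both factors lie in the unitary symplectic group ${\rm Sp}(2M)$, and $O$ is
also orthogonal.

We recall the irreducible representations $\tau$ of this group \cite{GW}.
They are labeled by integers $\mu_1\geq\cdots\geq\mu_M\geq\mu_{M+1}=0$. Call
a complex symplectic matrix $b$ triangular if it is upper triangular in the
ordering $w_1,\ldots,w_M,w'_M,\ldots,w'_1$. Representation $\mu$ is generated
by a vector $v$ with $\tau(b)v=\prod_{a\leq M}b_{aa}^{\mu_a}\,v$ for all
triangular $b$. Conversely, any such vector in a finite-dimensional
representation generates a copy of it. Its character is
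\begin{equation}
\label{eq:weyl}
\chi_\mu=\frac{\Det(\sin l_a\omega_n)}{\Det(\sin[(M+1-a)\omega_n])},\quad
l_a=\mu_a+M+1-a.
\end{equation}

Let $D_a(S)$ be the leading $a\times a$ minor of $S^{\rm T}S$. Note that
$|D_a(S)|\leq1$ for unitary $S$. The only average over $U$ that we need is
\begin{equation}
\label{eq:rule}
\langle\chi_\mu({\cal F})\rangle=
\begin{cases}
\bigl\langle\prod_{a}D_a({\cal F})^{(\mu_a-\mu_{a+1})/2}\bigr\rangle,
&\text{all $\mu_a$ even},\\
0,&\text{otherwise}.
\end{cases}
\end{equation}
This is an instance of the Cartan-Helgason theorem and of Harish-Chandra's
integral for spherical functions, whose compact form was given by Clerc
\cite{Clerc}. It can be proved in a few lines.

The complexified generators of the matrices $O$ are antisymmetric and span
$M^2$ dimensions. The triangular generators span $M^2+M$. No nonzero matrix
is of both kinds, so together they span the whole Lie algebra, of dimension
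$2M^2+M$. In a product of generators acting on $v$ we may commute the
triangular ones to the right, where they give scalars. The vectors $\tau(O)v$
therefore span the representation, and the range of the projector
$\Pi=\langle\tau(O)\rangle$ is spanned by $\Pi v$. If $U$ just reverses the
sign of the $a$th coordinate, then $O$ is diagonal, whence
$\Pi v=\Pi\tau(O)v=(-1)^{\mu_a}\Pi v$. So $\Pi=0$ unless all $\mu_a$ are
even.

If they are, consider the polynomial
$v(S)=\prod_aD_a(S)^{(\mu_a-\mu_{a+1})/2}$. It satisfies $v(1)=1$ and
$v(OSb)=v(S)\prod_ab_{aa}^{\mu_a}$. Under right translation it thus generates
representation $\mu$, on a space of functions with $\psi(OS)=\psi(S)$. Each
$\Pi\psi$ is a multiple of $\Pi v$, and evaluation at $S=1$ shows that
$\Pi\psi=\psi(1)\,\Pi v$. Hence
$\Tr\tau({\cal P})\Pi=(\Pi v)({\cal P})=\langle v({\cal P}O)\rangle$, which
is Eq.~(\ref{eq:rule}).

We now read the numerator of Eq.~(\ref{eq:weyl}) as a state of $M$ fermions
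in the orbitals $\sin l\omega$, $l\geq1$. The denominator is the ground
state, in which $l=1,\ldots,M$ are filled. According to Eq.~(\ref{eq:rule}),
a state survives the average only if {\em every run of empty orbitals below
the highest filled one has even length}.

Multiplication of the ground state by
$\Tr{\cal F}^\nu=\sum_n2\cos\nu\omega_n$ moves one fermion from $l$ to
$l\pm\nu$, where orbital $-l$ stands for minus orbital $l$. A state with a
single hole survives only if the hole is at $M$ and the particle an even
distance above it. Nothing is left for odd $\nu$. For $\nu=2k>0$ two moves
are left. One is $M\to M+2k$. The other is $k\to-k$ if $k\leq M$, and
$M\to-[M+2(k-M)]$ if $k>M$. Abbreviating $D=D_1({\cal F})$, we obtain for
every $M$
\begin{equation}
\label{eq:trace}
\langle\Tr{\cal F}^{2k}\rangle=
\langle D^k\rangle-\langle D^{\max(k-M,0)}\rangle .
\end{equation}

The quantity $D$ involves only the first column of $U$, a random unit vector.
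With $\sqrt{2M}\,U_{j1}=\alpha_j+i\beta_j$, Eq.~(\ref{eq:PO}) gives
\begin{equation}
\label{eq:D}
D=1-\frac{1}{2M}\sum_{j=1}^N\left[(1-e^{-2i\theta_j})\alpha_j^2
+(1-e^{2i\theta_j})\beta_j^2\right].
\end{equation}
Let $M\to\infty$ with $2k/M\to t$. The $\alpha_j,\beta_j$ become independent
standard normal variables and $D^k$ becomes an exponential. Since $|D|\leq1$,
the average converges to the corresponding Gaussian integral,
\begin{align}
\langle D^k\rangle&\to\prod_j
\left|1+\tfrac12t\,(1-e^{2i\theta_j})\right|^{-1}\nonumber\\
&=\prod_j[1+R_j\,t(t+2)]^{-1/2}=\Prob(\Lambda>1+t).
\label{eq:gauss}
\end{align}
In the last step we have introduced the random variables
\begin{equation}
\label{eq:g}
\Lambda=\sqrt{1+4s/g},\qquad g=2\sum_{j=1}^NR_j\xi_j^2,
\end{equation}
where the $\xi_j$ are standard normal and $s>0$ has density $e^{-s}$, all
independent. Indeed, $\Prob(\Lambda>1+t)=\langle e^{-gt(t+2)/4}\rangle$.
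Equation~(\ref{eq:trace}) now reads
$\langle\Tr{\cal F}^{2k}\rangle\to-\Prob(|\Lambda-t|<1)$.

To return from time to energy we use test functions
$f(\epsilon)=\int_0^\infty dt\,\hat f(t)\cos t\epsilon$, with $\hat f$
smooth, even, and zero for $|t|$ greater than some integer $L$. These suffice
\cite{test}. By Poisson summation,
\begin{equation}
f_M(\omega)=\frac{1}{2M}\sum_{\nu\in\mathbb{Z}}\hat f(\nu/M)\,e^{i\nu\omega}
\end{equation}
equals $f(M\omega)+o(1/M)$, uniformly for $|\omega|\leq\pi$. By bounded
convergence,
\begin{align}
\Bigl\langle\sum_nf_M(\omega_n)\Bigr\rangle
&=\frac{\hat f(0)}{2}+\sum_{k\geq1}\frac{\hat f(2k/M)}{2M}
\langle\Tr{\cal F}^{2k}\rangle\nonumber\\
&\to\frac{\hat f(0)}{2}-\frac14\Bigl\langle
\int_{\Lambda-1}^{\Lambda+1}dt\,\hat f(t)\Bigr\rangle\nonumber\\
&=\int_0^\infty\frac{d\epsilon}{\pi}f(\epsilon)
\Bigl[1-\frac{\sin\epsilon}{\epsilon}\langle\cos\Lambda\epsilon\rangle\Bigr].
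\end{align}
Since $d\epsilon/\pi=dE/\delta$, the density of states of ${\cal H}$ is
\begin{equation}
\label{eq:exact}
\rho(E)=\langle\rho_g(E)\rangle,
\end{equation}
for every $N\geq1$ and all $0<\Gamma_j\leq1$. It is the function
(\ref{eq:rhog}), averaged over a conductance (\ref{eq:g}) with mean
$g_{\rm A}$ and variance $8\sum_jR_j^2$.

The formula of Ref.~\cite{FBMB} results if $g$ is replaced by its mean. We
bound the error in two ways. First, put $Y=g/g_{\rm A}$ and
$u(Y)=\delta\,\rho_g(E)$. Rescaling $s$ in Eq.~(\ref{eq:rhog}) moves all
dependence on $Y$ into the weight $Ye^{-Ys}$. Thus $0\leq u\leq2$,
$|u'(1)|\leq1$, and $|u''|\leq4/Y^2$. Treating $Y\geq\frac12$ and $Y<\frac12$
separately, we see that $u$ differs from its tangent at $Y=1$ by at most
$10(Y-1)^2$. Second, the integral in Eq.~(\ref{eq:rhog}) is the real part of
\begin{equation}
e^{i\epsilon}+i\epsilon\int_1^\infty d\lambda\,
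e^{i\epsilon\lambda-g(\lambda^2-1)/4}.
\end{equation}
Rotating the contour to $\arg(\lambda-1)=\pi/4$ shows that for $\epsilon>0$
its second derivative with respect to $g$ is bounded on $0<g<\infty$. In both
Taylor expansions the linear term averages to zero, so that
\begin{equation}
\label{eq:error}
\delta\,|\rho(E)-\rho_{g_{\rm A}}(E)|\leq
\min\left(\frac{80}{g_{\rm A}^2},\,C_\epsilon\right)\sum_{j=1}^NR_j^2,
\end{equation}
where $C_\epsilon$ depends only on $\epsilon>0$.

Both regimes of Ref.~\cite{FBMB} are contained in Eq.~(\ref{eq:error}). For
$N$ modes of comparable transparency the error is $O(1/N)$ at all energies,
and at most $20/N$ if the $\Gamma_j$ are equal. (Some such condition is
implicit in ``many modes,'' since a mode with $\Gamma_j\to0$ drops out.) For
small tunnel probabilities we use
$\sum_jR_j^2\leq\frac12g_{\rm A}\max_j\Gamma_j^2$. The error is then
$O(\max_j\Gamma_j^2)$ at each fixed $\epsilon>0$, whatever the value of $N$.
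This estimate is uniform in energy if $g_{\rm A}$ is bounded away from zero.

For a few weakly coupled modes no uniform statement is possible.
Equation~(\ref{eq:rhog}) vanishes quadratically,
$\delta\,\rho_g\simeq(\frac23+2/g)\epsilon^2$, and this behavior survives the
average (\ref{eq:exact}) for $N\geq3$, when $\langle1/g\rangle$ is finite.
For $N=1$ and $R_1\to0$ at fixed $a=\epsilon/\sqrt{R_1}$, however,
$\delta\,\rho$ tends to $1-\langle\cos(a\sqrt{2s}/|\xi_1|)\rangle$, which is
linear at small $a$. The limit of $\delta\,\rho_{g_{\rm A}}$ lacks the factor
$1/|\xi_1|$ and is quadratic.

The trace formula is easily tested at $k=1$. Averaging Eq.~(\ref{eq:F})
directly, with $\langle U^*_{ij}U_{ji}\rangle=\delta_{ij}/M$, one finds
$\langle\Tr{\cal F}^2\rangle=-g_{\rm A}/M$. This agrees with
$\langle D\rangle-1$ from Eq.~(\ref{eq:D}).

We turn to the $m$-point correlation functions $\rho^{(m)}$ of the rescaled
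levels, which are generated by the average of
$Z=\prod_n[1+\zeta f_M(\omega_n)]$. Multiplication by $\zeta f_M$ sends
orbital $h\leq M$ to $\sum_lT_{lh}\sin l\omega$, where
\begin{equation}
T_{lh}=\frac{\zeta}{2M}\left[\hat f\Bigl(\frac{l-h}{M}\Bigr)
-\hat f\Bigl(\frac{l+h}{M}\Bigr)\right]
\end{equation}
vanishes for $l>M+LM$. We fix $|\zeta|=(2\max|\hat f|)^{-1}$, so that
$|T_{lh}|\leq1/2M$. Let $T_<$ and $T_>$ consist of the rows $l\leq M$ and
$l>M$, and put $W=T_>(1+T_<)^{-1}$. Applying $Z$ to the ground state, we find
from the Cauchy-Binet formula that $Z=\sum_\mu c_\mu\chi_\mu$, with
\begin{equation}
c_0=\Det(1+T_<),\qquad c_\mu=\pm c_0\Det(W_{ph}).
\end{equation}
Here $p$ and $h$ run over the $r$ particles and $r$ holes of state $\mu$.
Expansion of $\ln c_0$ and $W$ in powers of $T_<$ gives $|c_0|\leq2$ and
$|W_{ph}|\leq1/M$. From $W=T_>-WT_<$ and the smoothness of $\hat f$ we then
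have $|W_{p,h+1}-W_{ph}|\leq C/M^2$, with $C$ depending only on $f$.

In a surviving state the holes form $q=\lfloor r/2\rfloor$ adjacent pairs,
with one more hole at $M$ if $r$ is odd. Subtracting the columns within each
pair, we get $|c_\mu|\leq2\,r!\,C^qM^{-r-q}$. There are at most $M^q/q!$
choices for the holes, and $(LM)^{r-1}/(r-1)!$ for all particles but the
highest. The highest is then fixed by $k=\frac12(\mu_1-\mu_2)\leq LM/2$.
Because $|D_a|\leq1$, Eq.~(\ref{eq:rule}) implies
$|\langle\chi_\mu\rangle|\leq\langle|D|^k\rangle$. Altogether,
\begin{equation}
\label{eq:Z}
|\langle Z\rangle-c_0|\leq\sum_{r\geq1}\frac{2rC^qL^{r-1}}{q!}
\times\frac1M\sum_{0\leq k\leq LM/2}\langle|D|^k\rangle .
\end{equation}
The sum over $r$ converges. As in Eq.~(\ref{eq:gauss}),
\begin{equation}
\langle|D|^k\rangle\to\prod_j(1+tR_j)^{-1}\leq
(1+\tfrac12tg_{\rm A})^{-1},
\end{equation}
so the limit of the second factor in Eq.~(\ref{eq:Z}) is at most
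$g_{\rm A}^{-1}\ln(1+\frac12Lg_{\rm A})$.

The term $c_0$ is the expectation value of $Z$ in the fermionic ground state.
It generates determinantal correlations with kernel
$(2/\pi)\sum_{l\leq M}\sin l\omega\,\sin l\omega'$, which in the variable
$M\omega$ converges boundedly to Eq.~(\ref{eq:K}). Cauchy's estimate for the
coefficient of $\zeta^m$ in $\langle Z\rangle-c_0$ therefore gives, after
$M\to\infty$,
\begin{multline}
\label{eq:corr}
\left|\int\prod_{i=1}^m d\epsilon_i\,f(\epsilon_i)
\left[\rho^{(m)}-\Det K(\epsilon_i,\epsilon_j)\right]\right|\\
\leq C_{f,m}\,\frac{\ln(2+g_{\rm A})}{g_{\rm A}} .
\end{multline}
The constant does not depend on $N$ or the $\Gamma_j$. Hence \cite{test}
every correlation function tends to that of the ensemble (\ref{eq:AZ}), along
any sequence of contacts with $g_{\rm A}\to\infty$.

To summarize, the crossover formula of Frahm {\em et al.} follows from the
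two-term identity (\ref{eq:trace}), which expresses a parity rule for
symplectic characters, and from a Gaussian integral over one column of a
unitary matrix. Within the model (\ref{eq:H}) at large $M$, the formula
becomes exact for any contact once the Andreev conductance is allowed to
fluctuate according to Eq.~(\ref{eq:g}). The same parity rule establishes the
Altland-Zirnbauer correlations for $g_{\rm A}\to\infty$. At finite
$g_{\rm A}$ we have only bounded the contributions of states with several
holes. Summing them would give the higher correlation functions throughout
the crossover.

\begin{thebibliography}{99}
\bibitem{scope} We take Eq.~(\ref{eq:H}) as the definition of the problem. It
describes a grain in which both $E$ and the escape rate are small compared
with the gap of the bulk superconductor. The renormalization of $\delta$ at
larger escape rates, mentioned in a note to Ref.~\cite{FBMB}, lies outside
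this model and is not treated here.
\bibitem{Brouwer} P. W. Brouwer, Phys. Rev. B {\bf 51}, 16878 (1995), used
the Lorentzian ensemble of Hamiltonians, which is the one that $H$ inherits
from $U$, to link the Gaussian and circular ensembles.
\bibitem{mehler} In the ensemble inherited from $U$ the density is
$(2\pi)^{-1}(1+y^2/4M^2)^{-1}$. In the GUE it is
$(8M)^{-1/2}\sum_{k<M}\psi_k^2(y/\sqrt{8M})$, with $\psi_k$ the normalized
Hermite functions. This is bounded, because Mehler's formula gives
$\sum_ke^{-k/M}\psi_k^2\leq[\pi(1-e^{-2/M})]^{-1/2}$.
\bibitem{test} The functions $f$ form an algebra that is uniformly dense in
the even continuous functions vanishing at infinity. Given an even continuous
$\varphi$ of compact support, choose in this algebra a function $f_0\geq0$
that is positive on the support of $\varphi$, and then $f_1$ with
$|f_1-\varphi/f_0|\leq\eta$ everywhere. It follows that
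$|f_0f_1-\varphi|\leq\eta f_0$, with $\eta$ arbitrarily small and $f_0$
fixed. Equality or convergence of the integrals of $\prod_if(\epsilon_i)$
against positive symmetric measures therefore extends to
$\prod_i\varphi(\epsilon_i)$. By polarization it extends to products of
different $\varphi$'s, and hence to all continuous functions of compact
support.
\end{thebibliography}

\end{document}
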